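\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}

\title{The attainable efficiency of\\ explicit Dirichlet shape estimators}
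\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how close an estimator of the Dirichlet shape parameters can come to maximum likelihood without iteration or polygamma functions. In three or more dimensions, the usual moment estimators and the score-adjusted estimator (SA) all have worst-case efficiency zero. We first show that a simple reweighting of SA, computed from the same sample means, has asymptotic efficiency at least $8/9$ for every shape vector, every dimension and every linear combination of the parameters. We then construct rational estimators of order $m=2,3,\dots$ with uniform efficiency at least $288/289$, $9800/9801,\dots$, the loss decreasing geometrically. Each dominates SA and the moment estimators in the matrix ordering on the whole parameter space. Next, we prove that the limit cannot be reached: every explicit function of finitely many sample means, whatever the statistics averaged, is inefficient at almost every shape vector. The same holds for finite systems of explicit estimating equations. Finally, we show that averaging over triples of observations removes this obstruction. We give an elementary formula, with no preliminary estimate, that attains the Cram\'er--Rao bound everywhere.
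\end{abstract}

\section{Introduction}

The Dirichlet distribution is the standard parametric model for a vector of proportions. Its likelihood equations involve the digamma function, so the maximum likelihood estimator (MLE) has to be computed numerically. The same difficulty arises for the gamma and beta families, and it has led to a sustained search for closed-form alternatives. The most successful ones use the covariance between an observation and its logarithm. They were developed for the gamma distribution by \citet{wiens} and \citet{ye}, for the beta distribution by \citet{tamae} and \citet{papadatos}, and for the Dirichlet distribution by \citet{ot25}.

\citet{ot26} compared this score-adjusted estimator (SA) with two moment estimators, M1 and M2. They proved that SA has the smaller componentwise variances in the beta case and whenever all shape parameters are at least $1$. They also proved that the ordering can reverse for small parameters, and that the covariance matrices of SA and M2 are incomparable unless all parameters are equal. Behind such comparisons lies a more basic question: how efficient can an explicit estimator be, relative to the MLE, over the whole parameter space?

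Full efficiency is available if special functions are allowed. One Newton or Fisher-scoring step from a closed-form start suffices \citep{chang,vila}, but it evaluates the digamma and trigamma functions. The efficient two-step Stein estimators of \citet{ebner} use parameter derivatives of the distribution function. Without such functions, much less is known. \citet{papadatos} found numerically that, in the beta case, the componentwise efficiency of SA is at least $90\%$ over almost the entire range. To our knowledge, no elementary Dirichlet estimator has been proved to have efficiency bounded away from zero, and it has not been known whether one can be fully efficient.

The present study answers the question in four steps.
\begin{enumerate}
\item A reweighted version of SA, with the same order of computational cost, has efficiency at least $8/9$ for all shapes, dimensions and linear combinations (Theorem~\ref{thm:rsa}).
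\item Estimating equations in $X_i^j$ and $X_i^j\ln X_i$, $j\le m$, give rational estimators with efficiency at least $1-T_m(3)^{-2}$, where $T_m$ is the Chebyshev polynomial. For $m=2$ the guarantee exceeds $99.6\%$, and the estimator dominates SA, M1 and M2 everywhere (Theorem~\ref{thm:order}).
\item No explicit moment-type estimator, and no finite system of explicit estimating equations, is efficient on a set of positive measure, even for one component (Theorem~\ref{thm:nogo}).
\item An elementary formula based on triples of observations is efficient at every shape vector (Theorem~\ref{thm:triple}).
\end{enumerate}

The first two results come from one identity. On each space of orthogonal polynomials of degree greater than $j$, the projection of $X_i^j\ln X_i/\EE(X_i^j)$ is a multiple of the projection of the $i$-th score, and the multiple does not depend on $i$. This turns a matrix comparison in any dimension into a scalar approximation problem. Several other ingredients are classical. We use the projection view of estimating functions \citep{godambe} and the generalized method of moments \citep{hansen}, which \citet{kume} combined with Stein identities. We also use the Chebyshev--Markov rational functions \citep{achieser} and the theorem of \citet{holder} on the gamma function.

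Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:identity} proves the identity. Sections~\ref{sec:rsa} and~\ref{sec:order} establish the uniform bounds. Section~\ref{sec:nogo} contains the impossibility theorem and Section~\ref{sec:triple} the efficient estimator. Section~\ref{sec:conclusion} discusses the scope of the results, and auxiliary lemmas are proved in the Appendix.

\section{Background}\label{sec:background}

Let $k\ge2$, $\ba\in\RR_+^k=(0,\infty)^k$ and $\alpha_0=\sum_i\alpha_i$. The Dirichlet distribution $\mathcal D_k(\ba)$ has density proportional to $\prod_i x_i^{\alpha_i-1}$ on the open simplex. If $\bX\sim\mathcal D_k(\ba)$, then
\begin{equation}\label{eq:moments}
\EE\prod_{i=1}^kX_i^{r_i}=\frac{\Gamma(\alpha_0)}{\Gamma(\alpha_0+\sum_i r_i)}\prod_{i=1}^k\frac{\Gamma(\alpha_i+r_i)}{\Gamma(\alpha_i)},\qquad r_i>-\alpha_i.
\end{equation}
Each $X_i$ is beta distributed with parameters $(\alpha_i,\alpha_0-\alpha_i)$ and is independent of $(X_j/(1-X_i))_{j\ne i}$. Write $\psi$ for the digamma function and $\psi_n$ for its $n$-th derivative. For $i\in[k]:=\{1,\dots,k\}$, put
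\[
p_i=\frac{\alpha_i}{\alpha_0},\qquad \mu_i=\EE\ln X_i=\psi(\alpha_i)-\psi(\alpha_0),\qquad Z_i=X_i-p_i,\qquad S_i=\ln X_i-\mu_i .
\]
The vector $\bS$ is the score, so $\partial\,\EE f(\bX)/\partial\alpha_i=\EE\{f(\bX)S_i\}$. In particular $\EE(Z_iS_i)=(1-p_i)/\alpha_0$, and we set $Y_i=Z_iS_i-(1-p_i)/\alpha_0$. The Fisher information is
\begin{equation}\label{eq:fisher}
\FI=\EE(\bS\bS^\top)=\operatorname{diag}\{\psi_1(\alpha_i)\}-\psi_1(\alpha_0)\mathbf 1_k\mathbf 1_k^\top .
\end{equation}
Norms, distances and projections refer to $L^2(\mathcal D_k(\ba))$. A bar denotes an average over a random sample $\bX_n=(X_{1n},\dots,X_{kn})$, $n\in[N]$. We also use the Stein operator of the $i$-th marginal,
\[
\cA_iv(x)=x(1-x)v'(x)+(\alpha_i-\alpha_0x)v(x).
\]
By integration by parts, $\EE\,\cA_iv(X_i)=0$ if the expectation exists and $x^{\alpha_i}(1-x)^{\alpha_0-\alpha_i}v(x)$ vanishes at $0$ and $1$.

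The following class is that of \citet{ot25}, with the usual regularity conditions included.

\begin{definition}\label{def:mt}
Let $h$ be a vector of statistics, square integrable for every $\ba$, with mean $e_h(\ba)$. Let $g$ be continuously differentiable near $e_h(\RR_+^k)$, with $g(e_h(\ba))=\ba$. Then $g\big(\overline{h(\bX)}\big)$ is a \emph{moment-type estimator}.
\end{definition}

By the delta method, such an estimator is asymptotically normal. Its influence function is $\boldsymbol\phi=\nabla g(e_h(\ba))\{h(\bX)-e_h(\ba)\}$ and its asymptotic covariance matrix is $\bSig=\EE(\boldsymbol\phi\boldsymbol\phi^\top)$. We measure efficiency in the least favourable direction:
\[
\eff(\ba)=\min_{\bu\ne\mathbf 0}\frac{\bu^\top\FI^{-1}\bu}{\bu^\top\bSig\bu}.
\]
Thus $\eff(\ba)\ge e$ means $\bSig\preceq\FI^{-1}/e$, or equivalently $\bSig^{-1}\succeq e\FI$. The next lemma is standard.

\begin{lemma}\label{lem:projection}
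The span $\mathcal V$ of the components of $\boldsymbol\phi$ has dimension $k$, and
\[
\bu^\top(\FI-\bSig^{-1})\bu=\dist^2(\bu^\top\bS,\mathcal V),\qquad\bu\in\RR^k .
\]
\end{lemma}

\begin{proof}
Differentiating $g(e_h(\ba))=\ba$ gives $\EE(\boldsymbol\phi\bS^\top)=\mathbf I_k$, so the components of $\boldsymbol\phi$ are linearly independent. The projection of $\bu^\top\bS$ on $\mathcal V$ is then $\bu^\top\bSig^{-1}\boldsymbol\phi$, with squared norm $\bu^\top\bSig^{-1}\bu$.
\end{proof}

M1 and M2 are rational functions of the means $\overline{X_i}$ and $\overline{X_i^2}$. SA is given by
\begin{equation}\label{eq:sa}
\breve\alpha_i=\breve\alpha_0\overline{X_i},\qquad \breve\alpha_0=\frac{k-1}{\sum_jC_j},\qquad C_j=\overline{X_j\ln X_j}-\overline{X_j}\;\overline{\ln X_j}.
\end{equation}

\begin{remark}\label{rem:zero}
For each $k\ge3$, all three estimators have $\inf_{\ba}\eff(\ba)=0$. This follows from the variance formulas in the proofs of Lemmas 2 and 3 of \citet{ot26}. At $\ba=(L,\dots,L,c)$, the SA and M2 variances for $\alpha_1$, divided by $L^2$, tend as $L\to\infty$ to
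\[
\frac{c\psi_1(c)+2k-3}{(k-1)^2}\qquad\text{and}\qquad\frac2{k-2}.
\]
The first limit diverges as $c\to0$. At $\ba=a\mathbf 1_k$ with $a\to0$, the SA variance is $O(a^2)$, while the M2 variance is asymptotic to $a/\{3(k-1)\}$. By their Theorem 2, the M1 variance is larger still.
\end{remark}

\section{An orthogonal expansion of the logarithmic moments}\label{sec:identity}

Let $\mathcal H_d$ be the space of polynomials in $\bX$ of degree at most $d$ that are orthogonal to all polynomials of degree less than $d$, and let $\Pi_d$ be the projection on $\mathcal H_d$. The simplex is bounded, so $L^2=\bigoplus_{d\ge0}\mathcal H_d$. Define
\[
\lambda_d=d(d+\alpha_0-1),\qquad \rho_0(\lambda)=1,\qquad\rho_j(\lambda)=\prod_{l=1}^j\frac{\lambda_l}{\lambda_l-\lambda}.
\]
The spaces $\mathcal H_d$ are the eigenspaces of the classical Jacobi operator on the simplex, with eigenvalues $-\lambda_d$ \citep{dunkl}, although we do not need this fact.

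\begin{proposition}\label{prop:key}
Let $i\in[k]$.
\begin{enumerate}
\item[(i)] If $f(X_i)\in L^2$, then $\Pi_df(X_i)$ is a polynomial in $X_i$ alone, of degree at most $d$.
\item[(ii)] For $0\le j<d$,
\begin{equation}\label{eq:key}
\Pi_d\left(\frac{X_i^j\ln X_i}{\EE X_i^j}\right)=\rho_j(\lambda_d)\,\Pi_dS_i .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By the independence property in Section~\ref{sec:background}, the conditional expectation given $X_i$ of a polynomial in $\bX$ is a polynomial in $X_i$ of no larger degree. Hence the orthogonal polynomial of degree $d$ for the law of $X_i$ lies in $\mathcal H_d$. Expanding $f$ in these polynomials proves the claim.

(ii) Let $P\in\mathcal H_d$, and write $(c)_d=c(c+1)\cdots(c+d-1)$. For a monomial with exponents $r_l$ and total degree $r_0\le d$, formula \eqref{eq:moments} gives
\[
\frac{\EE\big(X_i^s\prod_lX_l^{r_l}\big)}{\EE X_i^s}=\frac{(\alpha_i+s)_{r_i}\prod_{l\ne i}(\alpha_l)_{r_l}}{(\alpha_0+s)_{r_0}},\qquad s>-\alpha_i .
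\]
Therefore $\EE(X_i^sP)=\EE(X_i^s)\,q(s)/(\alpha_0+s)_d$ for a polynomial $q$ of degree at most $d$. By orthogonality, $q$ vanishes at $0,\dots,d-1$, so $q(s)=c\,s(s-1)\cdots(s-d+1)$. Differentiating at $s=j$ yields
\[
\gamma_j:=\frac{\EE(PX_i^j\ln X_i)}{\EE X_i^j}=c\,\frac{(-1)^{d-1-j}\,j!\,(d-1-j)!}{(\alpha_0+j)_d}.
\]
Since $\lambda_d-\lambda_j=(d-j)(\alpha_0+d+j-1)$, we have, for $1\le j<d$,
\[
\gamma_j=-\frac{j(\alpha_0+j-1)}{(d-j)(\alpha_0+d+j-1)}\,\gamma_{j-1}=\frac{\lambda_j}{\lambda_j-\lambda_d}\,\gamma_{j-1}.
\]
Thus $\gamma_j=\rho_j(\lambda_d)\gamma_0=\rho_j(\lambda_d)\EE(PS_i)$ for every $P\in\mathcal H_d$, which is \eqref{eq:key}.
\end{proof}

\section{A reweighted score-adjusted estimator}\label{sec:rsa}

Each covariance $C_i$ estimates $(1-p_i)/\alpha_0$, but SA retains only their sum. We now use them separately. With the notation of \eqref{eq:sa}, define the \emph{reweighted score-adjusted estimator} (RSA) by
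\begin{equation}\label{eq:rsa}
\begin{gathered}
\widehat\omega_i=\Big(1+\frac1{\breve\alpha_i}+\frac1{\breve\alpha_0}\Big)^{-1},\qquad
\widehat\alpha_0=\frac{\sum_j\widehat\omega_j(1-\overline{X_j})}{\sum_j\widehat\omega_jC_j},\\[1ex]
\widehat\alpha_i=\widehat\alpha_0\overline{X_i}+\widehat\omega_i\big(1-\overline{X_i}-\widehat\alpha_0C_i\big),\qquad i\in[k].
\end{gathered}
\end{equation}
It is a rational function of the same $3k$ sample means as SA and requires $O(k)$ further operations. Substituting the population values $\overline{X_i}=p_i$ and $C_i=(1-p_i)/\alpha_0$ returns $\ba$, so it is a moment-type estimator.

\begin{theorem}\label{thm:rsa}
For every $k\ge2$ and $\ba\in\RR_+^k$, the asymptotic covariance matrix of RSA satisfies
\[
\FI^{-1}\preceq\bSig_{\mathrm{RSA}}\preceq\tfrac98\,\FI^{-1}.
\]
\end{theorem}

\begin{proof}
We first identify the space $\mathcal V$ of Lemma~\ref{lem:projection}. Put
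\[
\Delta_i=\alpha_0\overline{X_i}-\alpha_i+\widehat\omega_i(1-\overline{X_i}-\alpha_0C_i).
\]
From \eqref{eq:rsa},
\[
\widehat\alpha_0-\alpha_0=\frac{\sum_j\Delta_j}{\sum_j\widehat\omega_jC_j},\qquad
\widehat\alpha_i-\alpha_i=\Delta_i+(\widehat\alpha_0-\alpha_0)(\overline{X_i}-\widehat\omega_iC_i).
\]
Now $1-\overline{X_i}-\alpha_0C_i=-\overline{Z_i}-\alpha_0\overline{Y_i}+O_p(N^{-1})$, and $\widehat\omega_i$ converges in probability to $\omega_i=(1+1/\alpha_i+1/\alpha_0)^{-1}$. Using $\alpha_0-\omega_i=\omega_i\alpha_0(1+1/\alpha_i)$, we obtain
\[
\Delta_i=\omega_i\alpha_i\overline{W_i}+o_p(N^{-1/2}),\qquad W_i=\frac{(1+1/\alpha_i)Z_i-Y_i}{p_i}.
\]
Hence $\mathcal V\subseteq\operatorname{span}\{W_1,\dots,W_k\}$, and equality holds because $\dim\mathcal V=k$.

We claim that
\begin{equation}\label{eq:multiplier}
\Pi_dW_i=c_d\,\Pi_dS_i,\qquad d\ge1,
\end{equation}
with constants $c_d\in(1,2)$ that do not depend on $i$. Let $d\ge2$. Up to an affine function of $X_i$, we have $W_i=\ln X_i-X_i\ln X_i/p_i$. By \eqref{eq:key}, relation \eqref{eq:multiplier} holds with
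\[
c_d=1-\rho_1(\lambda_d)=\frac{\lambda_d}{\lambda_d-\lambda_1}.
\]
This lies in $(1,2)$, because $\lambda_d\ge2\alpha_0+2>2\lambda_1$.

Let $d=1$. By Proposition~\ref{prop:key}(i), both $\Pi_1W_i$ and $\Pi_1S_i$ are multiples of $Z_i$, so $c_1=\EE(W_iZ_i)/\EE(S_iZ_i)$. Put
\[
V=\EE Z_i^2=\frac{\alpha_i(\alpha_0-\alpha_i)}{\alpha_0^2(\alpha_0+1)}.
\]
Differentiating with the other shape parameters fixed gives
\[
\EE(Y_iZ_i)=\EE(Z_i^2S_i)=\frac{\partial V}{\partial\alpha_i}=V\Big(\frac1{\alpha_i}-\frac2{\alpha_0}-\frac1{\alpha_0+1}\Big).
\]
Since $V/\{p_i\EE(S_iZ_i)\}=\alpha_0/(\alpha_0+1)$, it follows that
\[
c_1=\frac{\alpha_0}{\alpha_0+1}\Big(1+\frac2{\alpha_0}+\frac1{\alpha_0+1}\Big)=2-\frac{\alpha_0^2}{(\alpha_0+1)^2}\in(1,2).
\]
This proves the claim. The $W_i$ are centred, so for every $\bu\in\RR^k$,
\[
\dist^2(\bu^\top\bS,\mathcal V)\le\Big\|\bu^\top\bS-\tfrac23\bu^\top\mathbf W\Big\|^2=\sum_{d\ge1}\Big(1-\tfrac23c_d\Big)^2\|\Pi_d\bu^\top\bS\|^2\le\tfrac19\,\bu^\top\FI\bu .
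\]
Lemma~\ref{lem:projection} now gives $\frac89\FI\preceq\bSig_{\mathrm{RSA}}^{-1}\preceq\FI$.
\end{proof}

The last step is the familiar argument behind Kantorovich's inequality, whose constant for the interval $[1,2]$ is $9/8$.

\section{Estimators of higher order}\label{sec:order}

Fix $m\ge1$, and consider the mean-zero functions
\begin{equation}\label{eq:list}
\cA_i(x_i^j),\qquad\cA_i(x_i^j\ln x_i),\qquad 0\le j<m,\quad i\in[k].
\end{equation}
To remove redundancy, omit $\cA_k(1)$ if $k\ge3$, and omit all the $\cA_2(x_2^j)$ if $k=2$. The remaining functions are affine in $\ba$, and we collect them in a vector $\mathbf G(\bx;\ba)=\mathbf B(\bx)\ba-\mathbf b(\bx)$. The \emph{score-adjusted estimator of order $m$} is the two-step generalized moment estimator
\begin{equation}\label{eq:sam}
\widehat\ba^{(m)}=\Big(\overline{\mathbf B}^\top\widehat\bGam^{-1}\overline{\mathbf B}\Big)^{-1}\overline{\mathbf B}^\top\widehat\bGam^{-1}\overline{\mathbf b},\qquad
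\widehat\bGam=\overline{\mathbf G(\bX;\breve\ba)\mathbf G(\bX;\breve\ba)^\top}.
\end{equation}
It is a rational function of finitely many sample means.

\begin{lemma}\label{lem:span}
The components of $\mathbf G(\bX;\ba)$ form a basis of $\cG_m=\cG_{m,1}+\dots+\cG_{m,k}$. Here $\cG_{m,i}$ consists of the mean-zero functions $P(X_i)+Q(X_i)\ln X_i$, where $P$ and $Q$ are polynomials of degree at most $m$ and $\EE Q(X_i)=0$.
\end{lemma}

\begin{proof}
The operator $\cA_i$ raises the degree of a nonzero polynomial by exactly one, and
\[
\cA_i(Q\ln x)=(\cA_iQ)\ln x+(1-x)Q .
\]
For fixed $i$, the $2m$ functions in \eqref{eq:list} are therefore independent elements of the $2m$-dimensional space $\cG_{m,i}$.

Suppose that a sum $\sum_i\{P_i(x_i)+Q_i(x_i)\ln x_i\}$ of elements of these spaces vanishes on the simplex. Along a segment ending at a point where only $x_i$ is zero, every term except $Q_i(x_i)\ln x_i$ is analytic at the endpoint. Hence $Q_i=0$. If $k\ge3$, differentiation in the directions $\mathbf e_i-\mathbf e_j$ and $\mathbf e_i-\mathbf e_l$, with $i,j,l$ distinct, gives $P_i''=0$. The only relation, up to a factor, is then $\sum_i\cA_i(1)=0$. If $k=2$, the polynomials in $x_2$ are those in $x_1$. The omissions remove exactly these relations.
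\end{proof}

\begin{theorem}\label{thm:order}
For every $m\ge1$ and $k\ge2$, \eqref{eq:sam} is a moment-type estimator, and
\[
\eff(\ba)\ge1-\frac1{T_m(3)^2}\qquad\text{for every }\ba\in\RR_+^k,
\]
where $T_m(3)=\cosh(m\arcosh3)=3,\,17,\,99,\,577,\dots$. Its asymptotic covariance matrix $\bSig_m$ satisfies, for every $\ba$,
\[
\bSig_{m+1}\preceq\bSig_m,\qquad\bSig_1\preceq\bSig_{\mathrm{SA}},\ \bSig_{\mathrm{RSA}},\qquad\bSig_2\preceq\bSig_{\mathrm{M1}},\ \bSig_{\mathrm{M2}}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rational} of the Appendix, there are numbers $w_0,\dots,w_m$ with sum $1$ such that $r=\sum_jw_j\rho_j$ satisfies $|r(\lambda_d)|\le1/T_m(3)$ for all $d>m$. Define
\[
f_i=\sum_{j=0}^mw_j\frac{X_i^j\ln X_i}{\EE X_i^j},\qquad F_i=S_i-f_i+\sum_{d=0}^m\Pi_df_i .
\]
The function $F_i$ is centred. By Proposition~\ref{prop:key}(i), it equals $P(X_i)+Q(X_i)\ln X_i$ with $\deg P\le m$ and $Q(x)=1-\sum_jw_jx^j/\EE X_i^j$. Since $\EE Q(X_i)=0$, we have $F_i\in\cG_m$. By \eqref{eq:key},
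\[
S_i-F_i=\sum_{d>m}r(\lambda_d)\Pi_dS_i ,
\]
with the same multipliers for all $i$. Consequently,
\begin{equation}\label{eq:approx}
\dist^2(\bu^\top\bS,\cG_m)\le\sum_{d>m}r(\lambda_d)^2\|\Pi_d\bu^\top\bS\|^2\le\frac{\bu^\top\FI\bu}{T_m(3)^2}.
\end{equation}

Let $\mathbf H=\EE\,\mathbf B(\bX)$ and $\bGam=\EE(\mathbf G\mathbf G^\top)$. The matrix $\bGam$ is invertible by Lemma~\ref{lem:span}. Differentiating $\EE\,\mathbf G(\bX;\ba)=\mathbf 0$ gives $\mathbf H=-\EE(\mathbf G\bS^\top)$, so the projection of $\bu^\top\bS$ on $\cG_m$ is $-\bu^\top\mathbf H^\top\bGam^{-1}\mathbf G$. By \eqref{eq:approx} it is nonzero for $\bu\ne\mathbf 0$, so $\mathbf H$ has rank $k$. Hence \eqref{eq:sam} is well defined at the population means, where it returns $\ba$. Its influence function is
\[
\boldsymbol\phi=-(\mathbf H^\top\bGam^{-1}\mathbf H)^{-1}\mathbf H^\top\bGam^{-1}\mathbf G .
\]
The components of $\boldsymbol\phi$ lie in $\cG_m$, and their span contains the projection of every $\bu^\top\bS$. Lemma~\ref{lem:projection} therefore gives
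\begin{equation}\label{eq:exact}
\bu^\top(\FI-\bSig_m^{-1})\bu=\dist^2(\bu^\top\bS,\cG_m),
\end{equation}
and the efficiency bound follows from \eqref{eq:approx}.

By \eqref{eq:exact} and Lemma~\ref{lem:projection}, $\bSig_m\preceq\bSig$ for every moment-type estimator whose influence function has components in $\cG_m$. Those of SA and RSA are combinations of the $Z_i$ and $Y_i$, which lie in $\cG_1$. Those of M1 and M2 are combinations of the $Z_i$ and $X_i^2-\EE X_i^2$, which lie in $\cG_2$. Finally, $\cG_m\subset\cG_{m+1}$.
\end{proof}

\begin{remark}
The loss of efficiency is less than $4\cdot33^{-m}$. The order needed for a prescribed efficiency thus depends on neither the dimension nor the shape vector. For $k\ge3$, Remark~\ref{rem:zero} and Theorems~\ref{thm:rsa} and~\ref{thm:order} give the following comparison.
\begin{center}
\begin{tabular}{lcccc}
\hline
Estimator & M1, M2, SA & RSA & order $2$ & order $3$\\
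$\inf_{\ba}\eff(\ba)$ & $0$ & $\ge8/9$ & $\ge288/289$ & $\ge9800/9801$\\
\hline
\end{tabular}
\end{center}
\end{remark}

\section{Impossibility of exact efficiency with sample means}\label{sec:nogo}

We now show that no explicit moment-type estimator reaches efficiency one. This does not follow merely from the lack of a formula for the MLE. An efficient estimator need only agree with the MLE to first order, and it may use any number of auxiliary statistics. We adopt a broad meaning of the word explicit, namely differentially algebraic.

\begin{definition}\label{def:explicit}
A real-analytic function on a connected open set is \emph{explicit} if the field generated by the coordinates, the function and all its partial derivatives has finite transcendence degree over $\RR$.
\end{definition}

In one variable, this says that the function satisfies a nontrivial algebraic differential equation. By analytic continuation, the property can be checked on any nonempty open subset. The class contains the rational, exponential, logarithmic and trigonometric functions. By the chain rule, it is closed under arithmetic operations, composition and the formation of implicit functions. The theorem of \citet{holder} states that $\Gamma$ is not explicit, and hence neither are $\psi$ and $\psi_1$.

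We also allow the averaged statistics to depend on estimated quantities.

\begin{definition}\label{def:system}
Let $\Theta$ be a connected open set of parameter values and let $\theta:\Theta\to\RR$. An \emph{explicit estimating system} for $\theta$ consists of a connected open set $U\subseteq\RR^q$, a function $g:U\to\RR$, an $\RR^q$-valued function $\Phi(\bx;z)$ measurable in $\bx$, and a continuous map $z:\Theta\to U$, with the following properties.
\begin{enumerate}
\item[(a)] The function $g$ and the components of $\Phi(\bx;\cdot)$ are explicit on $U$, for every $\bx$.
\item[(b)] For each $\ba\in\Theta$, the functions $\Phi(\bx;\cdot)$ extend holomorphically to a common complex neighbourhood of $z(\ba)$. There they are bounded by a function of $\bx$ that is square integrable under all parameters near $\ba$.
\item[(c)] For each $\ba\in\Theta$, we have $\EE\,\Phi(\bX;z(\ba))=0$ and $g(z(\ba))=\theta(\ba)$, and the matrix $J(\ba)=\EE\,\partial_z\Phi(\bX;z(\ba))$ is invertible.
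\end{enumerate}
The associated estimator is $g(\widehat z)$, where $\widehat z$ is a consistent root of $\overline{\Phi(\bX;z)}=0$.
\end{definition}

The dependence on $\bx$ need not be explicit. The choice $\Phi(\bx;z)=h(\bx)-z$ gives all moment-type estimators with explicit $g$, and multi-step procedures are included by stacking their equations. By standard theory \citep[Theorems 5.41 and 5.42]{vaart}, the estimator is asymptotically normal, with influence function
\[
\phi(\bx)=\eta(\ba)^\top\Phi(\bx;z(\ba)),\qquad \eta=-(J^\top)^{-1}\nabla g .
\]

The following principle is not specific to the Dirichlet distribution. It says that an explicit estimator can be efficient only if the MLE is itself explicit.

\begin{proposition}\label{prop:principle}
Consider a regular exponential family of full rank, with natural parameter $\ba$, sufficient statistic $\mathbf T$ and mean parameter $\bmu=\EE\,\mathbf T$. If an explicit estimating system for $\theta$ attains the bound $\nabla\theta^\top\FI^{-1}\nabla\theta$ on a subset of $\Theta$ of positive Lebesgue measure, then $\theta$ is an explicit function of $\bmu$.
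\end{proposition}

\begin{proof}
By (b), the map $(\ba,z)\mapsto\EE\,\Phi(\bX;z)$ is analytic near the graph of $z(\cdot)$. The implicit function theorem shows that $z$, $J$, $\eta$ and $\theta$ are analytic in $\ba$. Differentiating the identities in (c) gives $\EE\{\phi\,(\mathbf T-\bmu)\}=\nabla\theta$. Put $\beta=\FI^{-1}\nabla\theta$. The bound is then attained at $\ba$ if and only if
\begin{equation}\label{eq:efficient}
\eta(\ba)^\top\Phi(\bx;z(\ba))=\beta(\ba)^\top\{\mathbf T(\bx)-\bmu(\ba)\}
\end{equation}
for almost every $\bx$. Choose a countable dense subset of the set on which the bound is attained, and discard the union of the corresponding null sets of $\bx$. For each remaining $\bx$, \eqref{eq:efficient} holds on a set of $\ba$ of positive measure by continuity, and hence on all of $\Theta$ by analyticity.

Next we replace expectations by finite sums. Let $V(\bx;\ba)$ be the vector formed by the entries of $\Phi(\bx;z(\ba))$, $\partial_z\Phi(\bx;z(\ba))$ and $\mathbf T(\bx)-\bmu(\ba)$. Choose a parameter value and remaining points $\bx_1,\dots,\bx_s$ such that the vectors $V(\bx_j;\ba)$ are linearly independent, with $s$ as large as possible. Near that parameter value they form a basis of the span of all the $V(\bx;\ba)$, and this span contains $\EE\,V(\bX;\ba)$. By Cramer's rule, there are analytic functions $c_j(\ba)$ on that neighbourhood such that
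\begin{equation}\label{eq:quadrature}
\sum_jc_j\Phi(\bx_j;z)=0,\qquad\sum_jc_j\partial_z\Phi(\bx_j;z)=J,\qquad\sum_jc_j\{\mathbf T(\bx_j)-\bmu\}=\mathbf 0 .
\end{equation}

Now regard $\bmu$ and $\zeta=(z,\eta,\beta,c)$ as independent variables, and define the explicit function
\[
f(\bmu,\zeta)=g(z)+\sum_{j=1}^sc_j\Big[\eta^\top\Phi(\bx_j;z)-\beta^\top\{\mathbf T(\bx_j)-\bmu\}\Big].
\]
The map $\ba\mapsto\bmu$ is an analytic diffeomorphism, so the functions constructed above define an analytic map $\zeta(\bmu)$. At $(\bmu,\zeta(\bmu))$, the derivatives of $f$ in $c$ vanish by \eqref{eq:efficient}. Those in $z$, $\eta$ and $\beta$ vanish by \eqref{eq:quadrature} and the definition of $\eta$. The value of $f$ there is $\theta$. Lemma~\ref{lem:critical} of the Appendix shows that such a critical value is explicit in $\bmu$.
\end{proof}

\begin{theorem}\label{thm:nogo}
Let $k\ge2$, and let $\theta$ be a nonconstant rational function of the Dirichlet parameter, such as $\alpha_i$, $\alpha_0$ or $\alpha_i/\alpha_0$. Every explicit estimating system for $\theta$ has asymptotic variance strictly larger than that of the MLE at almost every $\ba\in\Theta$. In particular, this holds for each component of every moment-type estimator with explicit $g$.
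\end{theorem}

\begin{proof}
By Proposition~\ref{prop:principle}, it suffices to show that $\theta$ is not an explicit function of $\bmu$. Put $t_j=\psi_1(\alpha_j)$ for $0\le j\le k$. Let $E_n$ be the field generated over $\RR$ by $\ba$ and the functions $\psi_r(\alpha_j)$ with $1\le r\le n$ and $0\le j\le k$. These generators are algebraically independent by Lemma~\ref{lem:independent} of the Appendix.

We have $\partial\ba/\partial\bmu=\FI^{-1}$. By \eqref{eq:fisher} and the Sherman--Morrison formula, the entries of this matrix are positive, and they are rational functions of $(t_0,\dots,t_k)$, homogeneous of degree $-1$. Choose $D=\partial/\partial\mu_l$ such that $R=D\theta$ is not identically zero. Then $R$ is a rational function of $\ba$ and $t$, homogeneous of degree $-1$ in $t$. Hence $\partial R/\partial t_j\ne0$ for some $j$. By induction on $n\ge2$,
\[
D^n\theta=\sum_{j=0}^k\frac{\partial R}{\partial t_j}\,(D\alpha_j)^{n-1}\,\psi_n(\alpha_j)+R_n,\qquad R_n\in E_{n-1}.
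\]
The coefficients of the $\psi_n(\alpha_j)$ lie in $E_1$, and they are not all zero because every $D\alpha_j$ is positive. Thus $D^n\theta$ belongs to $E_n$ and is transcendental over $E_{n-1}$. The functions $D^n\theta$, $n\ge2$, are therefore algebraically independent, and $\theta$ is not explicit in $\bmu$.
\end{proof}

By Theorems~\ref{thm:order} and~\ref{thm:nogo}, the supremum of the worst-case efficiency over explicit moment-type estimators equals one in every dimension, and it is not attained.

\section{An efficient estimator based on triples of observations}\label{sec:triple}

Theorem~\ref{thm:nogo} concerns averages over single observations. We now show that it fails for averages over triples. As \citet{ebner} observed, a Stein equation is efficient when the Stein operator maps its test function to the score. That test function depends on the unknown parameter and is not elementary. Our construction estimates it without bias, up to a constant factor, by an elementary function of two observations.

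Fix constants $w_i\in(0,1)$, for example $w_i=1/2$. For $x,y,z\in(0,1)$, define
\begin{equation}\label{eq:kernel}
K_i(x;y,z)=\frac{|y-z|}{1-xs-(1-x)t}\quad\text{if }s<t<1,\qquad s=\frac{yz}{w_i^2},\quad t=\frac{(1-y)(1-z)}{(1-w_i)^2},
\end{equation}
and put $K_i=0$ otherwise. The operator $\cA_i$ acts on the variable $x$.

\begin{lemma}\label{lem:kernel}
Let $X',X''$ be independent copies of $X_i$.
\begin{enumerate}
\item[(i)] We have $|\cA_iK_i|\le(1+\alpha_0)K_i$. Moreover, $\EE\|K_i(\cdot\,;X',X'')\|$ and $\EE\,K_i(X';X',X'')$ are finite, where the norm is taken in the first argument.
\item[(ii)] There is $\kappa_i=\kappa_i(\ba)>0$ such that, for every $x\in(0,1)$,
\[
\EE\,\cA_iK_i(x;X',X'')=-\kappa_i(\ln x-\mu_i).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a=\alpha_i$, $b=\alpha_0-\alpha_i$, $w=w_i$ and $\Omega=\{0<s<t<1\}$. For $(s,t)\in\Omega$, the numbers $y,z$ in \eqref{eq:kernel} must be the roots of
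\[
\xi\longmapsto-\xi(1-\xi)+sw^2(1-\xi)+t(1-w)^2\xi .
\]
This quadratic is positive at $0$ and $1$ and negative at $w$. Hence each point of $\Omega$ arises from exactly one unordered pair $\{y,z\}\subset(0,1)$. The map $(y,z)\mapsto(yz,(1-y)(1-z))$ has absolute Jacobian $|y-z|$. For every nonnegative measurable $f$, it follows that
\begin{equation}\label{eq:change}
\EE\big\{|X'-X''|\,f(s,t)\mathbf 1_\Omega(s,t)\big\}=\kappa_i\iint_\Omega f(s,t)\,s^{a-1}t^{b-1}\,ds\,dt,\qquad\kappa_i=\frac{2w^{2a}(1-w)^{2b}}{B(a,b)^2},
\end{equation}
where $B$ is the beta function.

(i) Put $L=1-xs-(1-x)t$. On $\Omega$ we have $L\ge1-t$ and $L\ge x(1-s)\ge x(t-s)$. The last inequality gives $x(1-x)|\partial_xL^{-1}|\le L^{-1}$, which proves the first assertion. With $\gamma=\min(a,1)/4$, we also get
\[
L^{-1}\le x^{-\gamma}(1-s)^{-\gamma}(1-t)^{\gamma-1}.
\]
Since $\EE X_i^{-2\gamma}<\infty$, the first expectation is finite by \eqref{eq:change}. For the second, use $x=y\ge w^2s$ in the same bound.

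(ii) Direct differentiation gives
\[
s^{a-1}t^{b-1}\cA_i\Big(\frac1L\Big)=\frac{\partial}{\partial s}\,\frac{(1-x)s^at^{b-1}}{L}-\frac{\partial}{\partial t}\,\frac{xs^{a-1}t^b}{L}.
\]
Integrate this over $\Omega\cap\{s<\tau\}$, where $\tau<1$. We have $L=1-s$ on $t=s$, and $L=x(1-s)$ on $t=1$. The integral therefore equals
\[
\int_0^\tau\frac{s^{\alpha_0-1}-s^{a-1}}{1-s}\,ds+\int_\tau^1\frac{(1-x)\,\tau^at^{b-1}}{1-x\tau-(1-x)t}\,dt .
\]
As $\tau\to1$, the first term tends to $\psi(a)-\psi(\alpha_0)=\mu_i$. In the second, $\tau^at^{b-1}\to1$ uniformly, and the integral without this factor is exactly $-\ln x$. The bounds in (i) justify dominated convergence, and \eqref{eq:change} completes the proof.
\end{proof}

Define
\[
v_i(x)=\binom N2^{-1}\sum_{l<n}K_i(x;X_{il},X_{in}),\qquad
q_i=\frac{\overline{X_i\,v_i(X_i)}}{\overline{v_i(X_i)}},\qquad
r_i=-\frac{\overline{X_i(1-X_i)\,v_i'(X_i)}}{\overline{v_i(X_i)}},
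\]
and let
\begin{equation}\label{eq:triple}
\alpha_i^*=r_i+q_i\,\frac{\sum_jr_j}{1-\sum_jq_j},\qquad i\in[k].
\end{equation}
This is a rational function of $3k$ averages over triples. The kernels are piecewise rational and depend on neither $\ba$ nor $N$.

\begin{theorem}\label{thm:triple}
The estimator \eqref{eq:triple} is well defined and positive whenever no $v_i$ vanishes identically, an event whose probability tends to one. For every $k\ge2$ and $\ba\in\RR_+^k$,
\[
\sqrt N(\ba^*-\ba)=\FI^{-1}\sqrt N\,\overline{\bS}+o_p(1)\ \overset{\mathcal L}{\longrightarrow}\ \mathcal N_k(\mathbf 0,\FI^{-1}).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:change}, each pair contributes to $v_i$ with positive probability, so the stated event has probability tending to one. On it, $v_i>0$ and $v_i'<0$, and the observations of $X_i$ are not all equal. Hence $r_i>0$ and $0<q_i<\overline{X_i}$, so $\sum_jq_j<1$ and $\ba^*\in\RR_+^k$.

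Formula \eqref{eq:triple} solves the $k$ equations $\overline{\cA_iv_i(X_i)}=0$, which are linear in the parameter. With $\cA_i$ taken at the true value, this means
\begin{equation}\label{eq:linear}
\sum_{j=1}^k\overline{(\delta_{ij}-X_i)v_i(X_i)}\;(\alpha_j^*-\alpha_j)=-\overline{\cA_iv_i(X_i)},\qquad i\in[k].
\end{equation}
By Lemma~\ref{lem:kernel}(i), triples with a repeated index contribute $O_p(N^{-1})$ to these averages. We may therefore replace them by the U-statistics over distinct indices.

For fixed $y,z$, the function $K_i(\cdot\,;y,z)$ is smooth on $[0,1]$, so
\begin{equation}\label{eq:centred}
\EE\,\cA_iK_i(X_i;y,z)=0 .
\end{equation}
Differentiate \eqref{eq:centred} in $\alpha_j$, and then integrate over $(y,z)$. By Lemma~\ref{lem:kernel} and Fubini's theorem,
\[
\EE\{(\delta_{ij}-X_i)K_i(X_i;X',X'')\}=-\EE\{S_j\,\cA_iK_i(X_i;X',X'')\}=\kappa_i\FI_{ij}.
\]
By the law of large numbers for U-statistics, the matrix in \eqref{eq:linear} converges in probability to $(\kappa_i\FI_{ij})$.

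Let $U_N$ be the U-statistic with kernel $\cA_iK_i$. It remains to prove that
\begin{equation}\label{eq:hoeffding}
\sqrt N\,U_N=-\kappa_i\sqrt N\,\overline{S_i}+o_p(1).
\end{equation}
The kernel need not be square integrable, so we truncate. Write $\cA_iK_i=\varphi_\varepsilon+\chi_\varepsilon$, where $\varphi_\varepsilon=\mathbf 1\{t\le1-\varepsilon\}\,\cA_iK_i$ is bounded. By \eqref{eq:centred}, both parts are centred in $x$ for all $y,z$. The projection theorem of \citet{hoeffding} shows that the U-statistic of $\varphi_\varepsilon$ equals the sample mean of $x\mapsto\EE\,\varphi_\varepsilon(x;X',X'')$, up to $o_p(N^{-1/2})$.

Put $\delta_\varepsilon=\EE\|\chi_\varepsilon(\cdot\,;X',X'')\|$, which tends to zero with $\varepsilon$ by Lemma~\ref{lem:kernel}(i). Given a pair of observations, the average of $\chi_\varepsilon$ over the other $N-2$ is a mean of independent centred terms. The U-statistic of $\chi_\varepsilon$ therefore has $L^1$ norm at most $\delta_\varepsilon/\sqrt{N-2}$. By Minkowski's inequality, the sample mean of $x\mapsto\EE\,\chi_\varepsilon(x;X',X'')$ has $L^2$ norm at most $\delta_\varepsilon/\sqrt N$. Letting $N\to\infty$ and then $\varepsilon\to0$, and using Lemma~\ref{lem:kernel}(ii), we obtain \eqref{eq:hoeffding}. The factors $\kappa_i$ cancel in \eqref{eq:linear}, which gives the stated expansion.
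\end{proof}

\begin{remark}
The constants $w_i$ do not affect the limit, but they matter in finite samples. The factor $\kappa_i$ is largest at $w_i=p_i$, and few pairs contribute if $w_i$ lies far in a tail of $X_i$. Direct evaluation of \eqref{eq:triple} also takes $O(kN^3)$ operations. The role of Theorem~\ref{thm:triple} is to locate the obstruction in Theorem~\ref{thm:nogo}; for computation, \eqref{eq:rsa} and \eqref{eq:sam} are the natural choices.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The unbounded losses of the existing closed-form Dirichlet estimators are avoidable. The statistics already used by SA guarantee an efficiency of $8/9$, and the estimator of order two guarantees more than $99.6\%$, in all dimensions and for all shape vectors. The latter also dominates both SA and M2, so the choice between them need not be made. Some loss is unavoidable for explicit formulas in finitely many sample means, whereas none is incurred with averages over triples.

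Our bounds concern the limiting covariance matrices. We make no claim that the normal approximation is uniform in $\ba$ or $k$, and in small samples \eqref{eq:rsa} and \eqref{eq:sam} are not guaranteed to return positive values. Their finite-sample behaviour deserves a separate study. We also leave open the sharp constants in Theorems~\ref{thm:rsa} and~\ref{thm:order}, and whether pairs can replace triples in Theorem~\ref{thm:triple}.

\section*{Appendix}

Lemma~\ref{lem:rational} uses the classical Chebyshev--Markov construction of rational functions with prescribed poles \citep{achieser}.

\begin{lemma}\label{lem:rational}
For every $m\ge1$ and $\alpha_0>0$, there are real numbers $w_0,\dots,w_m$ with sum $1$ such that $|\sum_jw_j\rho_j(\lambda)|\le1/T_m(3)$ for all $\lambda\ge\lambda_{m+1}$.
\end{lemma}

\begin{proof}
The functions $\rho_0,\dots,\rho_m$ form a basis of the space of ratios $\pi(\lambda)/\prod_{l=1}^m(\lambda_l-\lambda)$ with $\deg\pi\le m$, and $\rho_j(0)=1$. It suffices to find $R$ in this space with $|R|\le1$ on $[\lambda_{m+1},\infty)$ and $R(0)\ge T_m(3)$, since we may then take $R/R(0)$.

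Put $t^2=1-\lambda/\lambda_{m+1}$ and $t_l=(1-\lambda_l/\lambda_{m+1})^{1/2}\in(0,1)$, and define
\[
R(\lambda)=\frac12\left\{\prod_{l=1}^m\frac{t+t_l}{t-t_l}+\prod_{l=1}^m\frac{t-t_l}{t+t_l}\right\}=\frac{\prod_l(t+t_l)^2+\prod_l(t-t_l)^2}{2\prod_l(t^2-t_l^2)}.
\]
The numerator is an even polynomial of degree $2m$ in $t$, so $R$ belongs to the space. For $\lambda\ge\lambda_{m+1}$, the number $t$ is purely imaginary or zero. Both products then have modulus one, and $|R|\le1$.

At $\lambda=0$ we have $R(0)=\cosh(2\sum_l\artanh t_l)$. Since $\lambda_l/\lambda_{m+1}\le l/(m+1)$, we have $t_l\ge s_l:=\{1-l/(m+1)\}^{1/2}$. Moreover, $s_l^2+s_{m+1-l}^2=1$. The function $u\mapsto\artanh(\sin u)$ is convex on $(0,\pi/2)$, so
\[
\artanh s_l+\artanh s_{m+1-l}\ge2\artanh(1/\sqrt2)=\arcosh3 .
\]
Summing over $l$ gives $R(0)\ge\cosh(m\arcosh3)$.
\end{proof}

Closure properties of differentially algebraic functions are classical; see, for example, \citet{dries}. The next lemma requires no nondegeneracy of the critical points, and we prove it directly.

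\begin{lemma}\label{lem:critical}
Let $f(\bmu,\zeta)$ be explicit, with $\bmu\in\RR^k$. Let $\zeta(\bmu)$ be analytic on a connected open set $O$, with $\nabla_\zeta f(\bmu,\zeta(\bmu))=0$ on $O$. Then $\bmu\mapsto f(\bmu,\zeta(\bmu))$ is explicit.
\end{lemma}

\begin{proof}
Write $(y_1,\dots,y_n)=(\bmu,\zeta)$. Let $\mathcal R$ be the $\RR$-algebra generated by the $y_j$, by $f$ and by all its partial derivatives. For $r\in\mathcal R$, put $r^*(\bmu)=r(\bmu,\zeta(\bmu))$. Let $M$ be the field of quotients of analytic functions on $O$, and let $F\subseteq M$ be the field generated by the $r^*$. The map $r\mapsto r^*$ is a homomorphism, so $F$ has finite transcendence degree. We show that $F$ contains all derivatives of $f^*$.

Let $\mathcal T$ be the space of $\xi\in F^n$ satisfying
\begin{equation}\label{eq:tangent}
\sum_j\xi_j(\partial_jr)^*=0\qquad\text{for all }r\in\mathcal R\text{ with }r^*=0 .
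\end{equation}
Let $\mathcal T_0$ be its subspace on which $\xi_1=\dots=\xi_k=0$. Each $\xi\in\mathcal T$ defines a derivation of $F$ by $D_\xi r^*=\sum_j\xi_j(\partial_jr)^*$. By the symmetry of second derivatives,
\[
[D_\xi,D_{\xi'}]\,r^*=\sum_j\xi_j''(\partial_jr)^*,\qquad\xi_j''=D_\xi\xi_j'-D_{\xi'}\xi_j .
\]
The left side vanishes when $r^*=0$. Hence $\xi''\in\mathcal T$ and $[D_\xi,D_{\xi'}]=D_{\xi''}$.

By the chain rule, the vector $(\partial y_j^*/\partial\mu_i)_j\in M^n$ solves \eqref{eq:tangent}, and its first $k$ coordinates form the unit vector $\mathbf e_i$. The linear system \eqref{eq:tangent} has coefficients in $F$. It therefore has a solution $\xi^i\in\mathcal T$ with the same first $k$ coordinates, and the difference of the two solutions is an $M$-linear combination of elements of $\mathcal T_0$. Thus $\partial/\partial\mu_i$ and $D_{\xi^i}$ agree on
\[
F_0=\{u\in F:\ D_\xi u=0\text{ for all }\xi\in\mathcal T_0\}.
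\]
If $\xi\in\mathcal T_0$, then $[D_\xi,D_{\xi^i}]=D_{\xi''}$ with $\xi''\in\mathcal T_0$, because the first $k$ coordinates of $\xi$ and $\xi^i$ are constants. It follows that $D_\xi D_{\xi^i}u=0$ for $u\in F_0$. Hence $F_0$ is closed under every $\partial/\partial\mu_i$. The hypothesis $\nabla_\zeta f=0$ gives $f^*\in F_0$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:independent}
For $k\ge2$, the functions $\psi_n(\alpha_j)$, $n\ge1$, $0\le j\le k$, are algebraically independent over $\RR(\ba)$.
\end{lemma}

\begin{proof}
By H\"older's theorem, the functions $x,\psi_1(x),\psi_2(x),\dots$ are algebraically independent. Since $\alpha_1,\dots,\alpha_k$ are separate variables, the functions $\alpha_i$ and $\psi_n(\alpha_i)$, $i\in[k]$, $n\ge1$, are algebraically independent too. Let $E$ be the field they generate, which is closed under each $\partial_i=\partial/\partial\alpha_i$.

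Suppose that $\sum_rc_rM_r(\alpha_0)=0$, where the $c_r\in E$ are nonzero and the $M_r$ are distinct monomials in $\psi_1,\psi_2,\dots$. Take a relation with the fewest terms, normalized so that one coefficient is $1$. The operator $\partial_1-\partial_2$ annihilates each $M_r(\alpha_0)$, so by minimality it annihilates each $c_r$. Hence $\partial_1^nc_r=\partial_2^nc_r$ for all $n$.

Fix $\alpha_2,\dots,\alpha_k$ so that no denominator of the $c_r$ vanishes identically in $\alpha_1$. Differentiation in $\alpha_2$ introduces no new function of $\alpha_1$. All the $\partial_1^nc_r$ therefore lie in one field $\RR(\alpha_1,\psi_1(\alpha_1),\dots,\psi_{n_0}(\alpha_1))$, so they generate a differential field of finite transcendence degree. The relation is a nontrivial algebraic differential equation over this field for a translate of $\psi_1$. The derivatives of that translate then have finite transcendence degree over $\RR$, contrary to H\"older's theorem.
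\end{proof}

\end{document}
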